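# Norm-Constrained Linear Graph Embedding Generalizes: A Short Proof by Hold-Out Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Zhang, Peng and Parameswaran bounded the generalization error of norm-constrained linear graph embedding by the spectral norm of a randomly signed adjacency matrix. Their proof invokes the Rademacher uniform convergence theorem, which rests on a ghost sample and McDiarmid's inequality. We give a short, self-contained proof that uses neither. It has two ingredients: (a) if the random signs are read as a train/test split, one line bounds the generalization gap on every dataset by a Rademacher average plus a test-set deviation; (b) for each split, this deviation is a sum of conditionally independent bounded variables. The proof also reduces the confidence term from $4B\sqrt{2\ln(4/\delta)/N}$ to $B\sqrt{\ln(1/\delta)/N}$.

## 1 Introduction

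Linear graph embedding assigns a vector to each vertex and scores a potential edge by an inner product. On sparse graphs, such a model often has more parameters than training edges, so a parameter count cannot explain its success. Gao et al. (2018) proposed that the explanation is the small norm of the vectors. Their main theorem is a generalization bound in which the dimension does not appear.

Their proof takes its probabilistic content from the Rademacher uniform convergence theorem (Bartlett & Mendelson, 2002; Shalev-Shwartz & Ben-David, 2014). The simplest earlier proof of that theorem that we know compares the expectations of two suprema and then applies martingale concentration. Recent treatments still take this route (Bandeira et al., 2026, Theorem 9.5 and Exercise 9.4).

In this paper we show that *no concentration inequality for a supremum is needed*:

- For each split of the data, we select one embedding using only one side. Averaging over the splits bounds the generalization gap of all embeddings at once. This step is deterministic.
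- We test the selected embedding on the other side. This needs only Hoeffding's estimate for a single, fixed embedding.

The remaining passage from losses to the spectral norm is a known elementary computation, which we include in full.

### Paper Outline

Section 2 gives the model and recalls the existing argument. Section 3 states the theorem, explains the idea, and settles how repeated vertex pairs must be counted. Section 4 compares the two proofs, and Section 5 concludes. The appendix contains related work and the complete proofs.

## 2 Preliminaries

### 2.1 The Norm-Constrained Embedding Problem

Let $V$ and $U$ be finite vertex sets, either equal or disjoint. The data are $N$ i.i.d. labeled pairs $z_i=(a_i,b_i,y_i)$ from a distribution $\mathcal P$ on $V\times U\times\{\pm1\}$. In the notation of Gao et al., $N=m+m'$. For any dimension $D$ and any $C_U,C_V>0$, the hypothesis space is the compact set

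$$\mathcal H=\Big\{\mathbf x:U\cup V\to\mathbb R^D\ :\ \sum_{u\in U}\|\mathbf x_u\|^2\le C_U,\ \ \sum_{v\in V}\|\mathbf x_v\|^2\le C_V\Big\}.$$

Fix $B>0$ and a $1$-Lipschitz loss $l:\mathbb R\to[0,B]$. The loss on sample $i$, the training error and the generalization error are

$$l_i(\mathbf x)=l(y_i\mathbf x_{a_i}^T\mathbf x_{b_i}),\qquad \mathcal L_t(\mathbf x)=\frac1N\sum_{i=1}^N l_i(\mathbf x),\qquad \mathcal L_g(\mathbf x)=\mathbb E_{(a,b,y)\sim\mathcal P}\,l(y\mathbf x_a^T\mathbf x_b).$$

Let $\sigma$ be uniform on $\{\pm1\}^N$ and independent of the data. The signed adjacency matrix is

$$A_\sigma=\sum_{i=1}^N\sigma_i\,e_{a_i}e_{b_i}^T\in\mathbb R^{V\times U},$$

where $e_a,e_b$ are standard basis vectors. We write $\|\cdot\|_2$ for the spectral norm, $\mathbb E_\sigma$ for the average over signs with the data fixed, and $\mathbb E_z$ for the expectation over the data.

### 2.2 The Uniform Convergence Argument

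Put

$$\Phi=\max_{\mathcal H}(\mathcal L_g-\mathcal L_t),\qquad \mathcal R=\frac1N\,\mathbb E_\sigma\max_{\mathcal H}\sum_i\sigma_il_i .$$

With its citations unfolded, the existing proof has four parts.

1. Introduce a second, independent dataset and exchange its points with those of the first, to show $\mathbb E_z\Phi\le2\mathbb E_z\mathcal R$.
2. Check that $\Phi$ has bounded differences, and apply McDiarmid's inequality to compare $\Phi$ with its mean.
3. Do the same for $\mathcal R$, and take a union bound.
4. Bound $\mathcal R$ by a spectral norm, using contraction and Cauchy–Schwarz.

Parts 2 and 3 can be merged by working with $\Phi-2\mathcal R$. That version still needs the second dataset and the martingale behind McDiarmid's inequality.

## 3 Generalization from Hold-Out Testing

### 3.1 The Generalization Bound

**Theorem 1** [Generalization under Norm Constraints]. *For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data, all $\mathbf x\in\mathcal H$ satisfy*

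$$\mathcal L_g(\mathbf x)\le\mathcal L_t(\mathbf x)+\frac2N\,\mathbb E_\sigma\|A_\sigma\|_2\sqrt{C_UC_V}+B\sqrt{\frac{\ln(1/\delta)}N}.$$

This is Theorem 1 of Gao et al. with a smaller last term: theirs is $4B\sqrt{2\ln(4/\delta)/N}$.

The idea of the proof, which is given in the appendix, is to regard $T=\{i:\sigma_i=+1\}$ as a test set and use the identity

$$\underbrace{|T|\,\mathcal L_g-\sum_{i\notin T}l_i}_{\text{involves no test point}}\;=\;\underbrace{\sum_i\sigma_il_i}_{\text{Rademacher sum}}\;+\;\underbrace{\sum_{i\in T}(\mathcal L_g-l_i)}_{\text{test-set deviation}}.$$

The average of the left side over $\sigma$ is exactly $N/2$ times the generalization gap. Its maximizer can be chosen without looking at the test set. At that maximizer, the last sum is therefore an ordinary hold-out deviation.

### 3.2 Repeated Vertex Pairs

Gao et al. describe their matrix as having one random sign at each observed pair. This agrees with $A_\sigma$ when the pairs are distinct, but i.i.d. sampling can produce repeats. The uniform convergence theorem that they cite assigns one sign to each sample, as we do. Their computation shares a sign among the copies of a pair, and so weights that entry by its multiplicity. The following claim covers these conventions. It is not used in the proof of Theorem 1.

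Let $n_{ab}$ count the samples at $(a,b)$, let $r=N-|\{(a,b):n_{ab}>0\}|$ be the number of repeats, and let $\tau_{ab}$ be independent uniform signs. Define

$$A^{w}_\tau(a,b)=n_{ab}\,\tau_{ab},\qquad A^{0}_\tau(a,b)=\mathbf 1[n_{ab}>0]\,\tau_{ab}.$$

**Claim 1.**

*(a) Theorem 1 holds with $A^w_\tau$ in place of $A_\sigma$.*

*(b) Theorem 1 holds with $A^0_\tau$ in place of $A_\sigma$ if $Br/N$ is added to the right side.*

*(c) With $A^0_\tau$ and no allowance for repeats, the bound is false in general, even with the confidence term $4B\sqrt{2\ln(4/\delta)/N}$.*

Thus repeats have to be counted, and the original theorem follows under either way of counting them. Moreover, since $5<4\sqrt2$, the bound in (b) implies the original inequality with the unweighted matrix whenever $r\le4\sqrt{N\ln(4/\delta)}$.

## 4 Discussion

Parts 1–3 of Section 2.2 are replaced by one deterministic line, inequality (1) in the appendix, and one exponential moment bound for independent variables. That moment bound is already a step in the usual proof of McDiarmid's inequality, so no new tool enters. The ghost sample, the exchange argument, the martingale, the bounded-difference checks and the union bound all disappear. Part 4 is retained, and we claim no novelty for it.

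The saving comes from the order of the comparison. The existing proof relates $\Phi$ to $\mathcal R$ only in expectation, and must then return to the observed data. Inequality (1) relates them on the observed data from the start. Its remainder has mean zero, so the symmetrization inequality $\mathbb E_z\Phi\le2\mathbb E_z\mathcal R$ follows as a by-product.

The hold-out steps use only that the losses are bounded and that maximizers can be selected. They give $\Phi\le2\mathcal R+B\sqrt{\ln(1/\delta)/N}$ with probability at least $1-\delta$. This also improves on the commonly quoted term $B\sqrt{9\ln(2/\delta)/(2N)}$ (see Maurer, 2016, Theorem 1).

## 5 Conclusion

The dimension-free bound for norm-constrained graph embedding follows from testing one embedding per random split and averaging. The argument applies to every bounded Lipschitz loss, keeps the coefficient $2$ on the spectral term, and reduces the confidence term by a factor of more than $4\sqrt2$.

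## Appendix

### Other Related Works

Measuring complexity by comparing two halves of a dataset is the idea behind the maximal discrepancy of Bartlett et al. (2002). The closest precedent we know for Step 1 below is Tolstikhin et al. (2015, Theorem 2). They write empirical means as averages over random subsamples and move this average outside a supremum. Their inequality compares expectations, and a separate concentration argument for suprema gives their risk bounds.

Step 2 uses convexity to pass from one split to an average of dependent splits. This device goes back to Hoeffding's (1963) treatment of U-statistics. Bounds of this kind for cross-validation appear in Blum et al. (1999) and Cornec (2010).

Step 3 reproduces the proof by Meir & Zhang (2003) of the contraction principle of Ledoux & Talagrand (1991). It then uses the spectral-norm duality familiar from matrix completion (Srebro & Shraibman, 2005). The matrix $A_\sigma$, with one sign per sample, appears in Foygel & Srebro (2011, Appendix B).

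Our contribution is the choice of the objective $G_\sigma$ below and the resulting inequality (1), which reduces uniform convergence to hold-out testing. We are not aware of an earlier use of this reduction.

### Proof of Theorem 1

All maxima are of continuous functions on compact sets, and the data take finitely many values. Hence maximizers exist and every selection is measurable.

**Step 1: Split the data.** For each $\sigma\in\{\pm1\}^N$, put $T=\{i:\sigma_i=+1\}$ and

$$G_\sigma(\mathbf x)=|T|\,\mathcal L_g(\mathbf x)-\sum_{i\notin T}l_i(\mathbf x).$$

This function depends on the data only through $(z_i)_{i\notin T}$. Choose a maximizer $\mathbf x^\sigma\in\mathcal H$ that also depends only on those samples, and set

$$\Delta_\sigma=\sum_{i\in T}\big(\mathcal L_g(\mathbf x^\sigma)-l_i(\mathbf x^\sigma)\big).$$

Each index belongs to $T$ with probability $1/2$. So for every dataset and every $\mathbf x\in\mathcal H$,

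$$\frac N2\big(\mathcal L_g(\mathbf x)-\mathcal L_t(\mathbf x)\big)=\mathbb E_\sigma G_\sigma(\mathbf x)\le\mathbb E_\sigma G_\sigma(\mathbf x^\sigma)=\mathbb E_\sigma\Delta_\sigma+\mathbb E_\sigma\sum_i\sigma_il_i(\mathbf x^\sigma).\tag{1}$$

**Step 2: Bound the test-set deviation.** Hoeffding's lemma says that $\mathbb Ee^{\lambda(\mathbb EY-Y)}\le e^{\lambda^2B^2/8}$ for any random variable $Y\in[0,B]$. Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $Y$ under a reweighted law, which is at most $B^2/4$.

Fix $\sigma$ and condition on $(z_i)_{i\notin T}$. Then $\mathbf x^\sigma$ is fixed, and the losses $l_i(\mathbf x^\sigma)$, $i\in T$, are independent with mean $\mathcal L_g(\mathbf x^\sigma)$. Hence $\mathbb E_ze^{\lambda\Delta_\sigma}\le e^{\lambda^2B^2|T|/8}$. Since $\mathbb E_\sigma|T|=N/2$, Jensen's inequality gives

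$$\mathbb E_z\exp\Big(\lambda\,\mathbb E_\sigma\Delta_\sigma-\frac{\lambda^2B^2N}{16}\Big)\le\mathbb E_\sigma\mathbb E_z\exp\Big(\lambda\Delta_\sigma-\frac{\lambda^2B^2|T|}8\Big)\le1.$$

Take $\lambda=\frac4B\sqrt{\ln(1/\delta)/N}$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_\sigma\Delta_\sigma\le\frac{\lambda B^2N}{16}+\frac{\ln(1/\delta)}\lambda=\frac B2\sqrt{N\ln(1/\delta)}.\tag{2}$$

**Step 3: Bound the Rademacher sum.** Fix the data and let $g_i(\mathbf x)=\mathbf x_{a_i}^T\mathbf x_{b_i}$. The Lipschitz condition gives $l_i(\mathbf x)-l_i(\mathbf x')\le|g_i(\mathbf x)-g_i(\mathbf x')|$. So for any continuous $F$ on $\mathcal H$,

$$\begin{aligned}\max(F+l_i)+\max(F-l_i)&\le\max_{\mathbf x,\mathbf x'}\big[F(\mathbf x)+F(\mathbf x')+|g_i(\mathbf x)-g_i(\mathbf x')|\big]\\&=\max(F+g_i)+\max(F-g_i),\end{aligned}$$

where symmetry in $\mathbf x,\mathbf x'$ removes the absolute value. Take $F=\sum_{j<i}\sigma_jg_j+\sum_{j>i}\sigma_jl_j$ and average over the signs. Doing this for $i=1,\dots,N$ gives $\mathbb E_\sigma\max\sum_i\sigma_il_i\le\mathbb E_\sigma\max\sum_i\sigma_ig_i$.

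For $\mathbf x\in\mathcal H$, let $p_d\in\mathbb R^V$ and $q_d\in\mathbb R^U$ list the $d$-th coordinates of its vectors on $V$ and $U$. By Cauchy–Schwarz,

$$\sum_i\sigma_ig_i(\mathbf x)=\sum_{d=1}^Dp_d^TA_\sigma q_d\le\|A_\sigma\|_2\sum_{d=1}^D\|p_d\|\,\|q_d\|\le\|A_\sigma\|_2\sqrt{C_UC_V}.$$

Therefore

$$\mathbb E_\sigma\sum_i\sigma_il_i(\mathbf x^\sigma)\le\mathbb E_\sigma\|A_\sigma\|_2\sqrt{C_UC_V}.\tag{3}$$

Substitute (2) and (3) into (1) and multiply by $2/N$. ∎

### Proof of Claim 1

**(a)** Fix the data. For each observed pair $(a,b)$, choose one of its sample indices $i(a,b)$ uniformly and independently of $\sigma$. The matrix with entries $n_{ab}\sigma_{i(a,b)}$ at observed pairs, and zeros elsewhere, has the law of $A^w_\tau$. Its conditional mean given $\sigma$ is $A_\sigma$. Convexity of the norm gives $\mathbb E_\sigma\|A_\sigma\|_2\le\mathbb E_\tau\|A^w_\tau\|_2$.

**(b)** Let $K$ contain the index of the first occurrence of each observed pair. Each of the $r$ indices outside $K$ contributes at most $B/2$ to $\mathbb E_\sigma\sum_i\sigma_il_i(\mathbf x^\sigma)$, because $\sigma_il_i\le B\,\mathbf 1[\sigma_i=1]$. Applying Step 3 to the indices in $K$ replaces the right side of (3) by

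$$\mathbb E_\tau\|A^0_\tau\|_2\sqrt{C_UC_V}+\frac{Br}{2}.$$

Now use (1) and (2) as before.

**(c)** Take $V=\{v\}$ and a disjoint set $U$ of size $n$. Set $D=1$, $C_V=1$ and $C_U=n$, and let $\mathcal P$ be uniform. Use the loss $l(t)=\min\{1,\max\{0,1-t\}\}$, with $B=1$.

Put $s_u=\sum_{i:b_i=u}y_i$. Choose $\mathbf x_v=1$ and $\mathbf x_u=\operatorname{sign}(s_u)$, with $\operatorname{sign}(0)=1$. Then $\mathbf x\in\mathcal H$. Since $l(t)=(1-t)/2$ for $t=\pm1$,

$$\mathcal L_g(\mathbf x)-\mathcal L_t(\mathbf x)=\frac1{2N}\sum_{u\in U}|s_u|.$$

The vectors $y_ie_{b_i}$ are i.i.d. with mean zero and covariance $I/n$. By the central limit theorem, as $N\to\infty$, $\sqrt N$ times this gap converges in law to

$$W_n=\frac1{2\sqrt n}\sum_{u\in U}|\gamma_u|,$$

where the $\gamma_u$ are independent standard normal variables. By the law of large numbers, $W_n\to\infty$ in probability as $n\to\infty$.

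On the other hand, $\|A^0_\tau\|_2\le\sqrt n$. Thus $\sqrt N$ times the proposed bound on the gap is at most $2n/\sqrt N+4\sqrt{2\ln(4/\delta)}$. For any fixed $\delta\in(0,1)$, choosing first $n$ and then $N$ large makes the failure probability arbitrarily close to $1$. ∎
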